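# RANDOM PROBABILITIES THAT ARE TAILFREE WITH RESPECT TO TWO TREES OF PARTITIONS

Claude

*Autonomous unpublished manuscript*

Let $P$ be a random probability on $[0,1]$ whose distribution function is a.s. strictly increasing. It is shown that if $P$ is tailfree ($F$-neutral) with respect to two trees of interval partitions having no division point in common, then $P$ is nonrandom, a Dirichlet process, or a finite chain of mirror images of one Dirichlet process with nonrandom weights. The same holds for any family of trees with no division point common to all. For the dyadic and triadic trees, the chain can only consist of a Dirichlet process on $[0,\frac12]$ and its reflection about $\frac12$.

*Key words and phrases.* Tailfree, $F$-neutral, Dirichlet process, Pólya tree, posterior means.

**1. Introduction and summary.** An $F$-neutral, or tailfree, random probability is built along a tree of partitions, with independence between the levels of the tree (Fabius (1964), Doksum (1974)). Doksum's Corollary 3.1 shows that, degenerate cases aside, only Ferguson's (1973) Dirichlet process is $F$-neutral with respect to *every* tree of intervals. His Remark 2.3 suggests that no other process is $F$-neutral with respect to an interesting class of trees. This raises the question of what happens with just two trees. For instance, which processes are tailfree both in base 2 and in base 3?

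The answer involves a family larger than the Dirichlet processes. Cut $[0,1]$ into $k$ intervals and place on each a copy of one and the same Dirichlet random probability, with a fixed weight, reversing the direction from each interval to the next. We call the result a *folded Dirichlet process*; $k=1$ gives the ordinary one. For random probabilities that are not nonrandom and have a.s. strictly increasing distribution functions, it is shown that:

(a) if a family of interval trees has no division point common to all its members, then the processes $F$-neutral with respect to all of them are exactly the folded Dirichlet processes to which the trees are adapted (Theorem 2.1);

(b) the processes $F$-neutral in two coprime bases are the Dirichlet processes and their weighted reflections about $\frac12$, subject to a condition on fixed atoms (Corollary 2.1);

(c) a Pólya tree process that is also $F$-neutral with respect to a second tree, sharing no division point with its own, is a Dirichlet process (Corollary 2.2).

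By (a), every other such tailfree process has a point that all of its trees must use. No densities, no self-similarity, and no independence within a level are assumed.

The closest earlier results concern finitely many cells. Following Darroch and Ratcliff (1971) and Fabius (1973), James and Mosimann (1980) and Bobecka and Wesołowski (2007) characterized Dirichlet laws by fewer neutrality conditions. Geiger and Heckerman (1997) and Sakowicz and Wesołowski (2014) used two partitions, but required in addition that the conditional probabilities in different cells be independent. $F$-neutrality does not give this, and Rusakov and Geiger (2001) showed that for tables with positive densities it cannot be dropped. Molchan (2003) proved, under positivity and moment conditions, that a cascade measure with i.i.d. generators in two multiplicatively independent bases is Lebesgue measure. His argument rests on self-similarity.

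The folded processes themselves have known relatives. The symmetric one with $k=2$ is a Dirichlet invariant process of Dalal (1979), and all of them belong to the kernel based class of Berti et al. (2023). What is proved here is that tailfreeness singles them out.

Section 2 contains the definitions, the theorem and its consequences. Section 3 expresses $F$-neutrality in terms of posterior means, and Section 4 proves the theorem.

**2. Trees and folded Dirichlet processes.** Throughout, $P$ is a random probability on $[0,1]$ with law $\mathscr P$, and $F(t)=P([0,t])$ is assumed to be **a.s. strictly increasing**. The real line is covered by identifying it with $(0,1)$. Relations between random variables hold a.s.

A finite set $S=\{s_1<\dots<s_r\}\subset(0,1)$ defines the partition $\Pi_S$ with *cells* $[0,s_1],(s_1,s_2],\dots,(s_r,1]$. Put
$$F_S=(F(s):s\in S),\qquad P^S=(P(\cdot\mid A):A\in\Pi_S).$$
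Call $S$ *free* if $F_S$ and $P^S$ are independent.

A *tree* is a sequence $S_1\subset S_2\subset\cdots$ of finite subsets of $(0,1)$, its *levels*, with dense union. The points of the union are its *division points*. With $S_0=\emptyset$, $P$ is *$F$-neutral* with respect to the tree if the families
$$\{P(B\mid A):A\in\Pi_{S_m},\ B\in\Pi_{S_{m+1}},\ B\subset A\},\qquad m=0,1,\dots,$$
are independent (Doksum (1974), (2.3)). The first $m$ families generate the same $\sigma$-field as $F_{S_m}$, and the others the same as $P^{S_m}$. Thus $P$ is $F$-neutral if and only if every level is free. Nonrandom probabilities and Dirichlet processes are $F$-neutral with respect to every tree.

DEFINITION 2.1. Let $0=z_0<z_1<\dots<z_k=1$. Let $\psi_i:[0,z_1]\to[z_{i-1},z_i]$ be homeomorphisms, increasing for odd $i$ and decreasing for even $i$, with $\psi_1$ the identity. Let $w_1,\dots,w_k$ be positive constants with sum one, and let $Q$ be a Dirichlet process on $[0,z_1]$ whose parameter has full support. Then
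$$P=\sum_{i=1}^k w_i\,Q\circ\psi_i^{-1}\tag{2.1}$$
is a *folded Dirichlet process of order $k$*. Its *fibres* are the sets $\{\psi_1(y),\dots,\psi_k(y)\}$, $0<y<z_1$, and its *creases* are $z_1,\dots,z_{k-1}$.

For $k\ge2$, a tree is *adapted* to $P$ if each level is a union of fibres and creases and no division point is an atom of $EP$. For $k=1$, every tree is adapted.

PROPOSITION 2.1. *A folded Dirichlet process is $F$-neutral with respect to every adapted tree.*

PROOF. Let $k\geq 2$, let $S$ be a level, and partition $[0,z_1]$ by $Y=S\cap(0,z_1)$. Up to a $P$-null set, each $A\in\Pi_S$ is a union of images $\psi_i(C)$ of a single cell $C$ of this partition. Hence $P(A)$ is a constant multiple of $Q(C)$, and $P(\cdot\mid A)$ is a function of $Q(\cdot\mid C)$. Since $Y$ is free for $Q$, $S$ is free for $P$. ∎

Every folded process has two adapted trees with no common division point: use the fibres over two disjoint countable dense sets that avoid the atoms of $EQ$. The main result is that there are no other examples.

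THEOREM 2.1. *Suppose that $F$ is a.s. strictly increasing and that $P$ is not nonrandom. Let $\mathscr T$ be a nonempty family of trees with no division point common to all. Then $P$ is $F$-neutral with respect to every tree in $\mathscr T$ if and only if $P$ is a folded Dirichlet process to which every tree in $\mathscr T$ is adapted.*

The proof is given in Section 4. The *$b$-adic tree* has levels $\{jb^{-m}:0<j<b^m\}$.

COROLLARY 2.1. *Let $F$ be a.s. strictly increasing, and let $\mathscr B$ be a set of integers $b\ge2$ with greatest common divisor one. Then $P$ is $F$-neutral with respect to the $b$-adic tree for every $b\in\mathscr B$ if and only if $P$ is nonrandom, a Dirichlet process, or of the form*
$$P=wQ+(1-w)\,Q\circ r^{-1},\qquad r(x)=1-x.\tag{2.2}$$
*Here $w\in(0,1)$ is a constant, and $Q$ is a Dirichlet process on $[0,\frac12]$ whose parameter has no atom at a division point of these trees.*

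PROOF. The trees have no common division point, and they are adapted to (2.2). It remains to show that (2.1) with $k\ge2$ reduces to (2.2).

The decreasing map $\psi_2$ takes the points of the $m$th $b$-adic level in $(0,z_1)$ onto those in $(z_1,z_2)$. So $\psi_2(jb^{-m})$ is the $j$th point of that level to the left of $z_2$, and it lies within $b^{-m}$ of $z_2-jb^{-m}$. By continuity, $\psi_2(x)=z_2-x$. Since $\psi_2$ preserves $b$-adic rationals, $z_2$ is a $b$-adic rational for every $b\in\mathscr B$, hence an integer. Thus $z_2=1$ and $k=2$. ∎

COROLLARY 2.2. *Under the assumptions of Theorem 2.1, let $P$ be $F$-neutral with respect to every tree in $\mathscr T$. Then $P$ is a.s. discrete. It is a Dirichlet process if one of the trees satisfies either of the following conditions:*

(i) *infinitely many of its levels add exactly one point;*

(ii) *at each level, the $P(\cdot\mid A)$ for different cells $A$ are independent, as they are for a Pólya tree process.*

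PROOF. Discreteness follows from (2.1) and Ferguson (1973). Suppose $k\ge2$. All but finitely many levels add a multiple of $k$ points, which excludes (i). A level containing two fibres has a cell $C\subset(0,z_1)$, and a second cell equal to $\psi_2(C)$ up to its endpoints. The conditional probability on the second cell is the image of the nondegenerate $Q(\cdot\mid C)$, which excludes (ii). ∎

REMARK 2.1. One common division point $c$ is enough to destroy the conclusion. Put independent Dirichlet processes on the two sides of $c$, and let $F(c)$ be independent of them with any law on $(0,1)$. The result is $F$-neutral for every tree with $c$ in its first level. Likewise, Corollary 2.1 fails when the bases have a common divisor $d>1$: take a positive random density that is constant on $d$ equal intervals. Some positivity is also needed, as a point mass at a random point shows.

REMARK 2.2. Suppose $P$ is $F$-neutral with respect to two arbitrary trees. Let $a<b$ be common division points with no other between them. For each level $S$ containing $a$ and $b$, the set $S\cap(a,b)$ is free for $P(\cdot\mid(a,b])$. By Theorem 2.1, this conditional probability is nonrandom or a folded Dirichlet process on $[a,b]$. Pairs of trees whose common points are dense, such as bases 2 and 6, are not classified here.

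**3. Free sets and posterior means.** A *count vector* for a finite set $V$ is a vector $n=(n_B:B\in\Pi_V)$ of nonnegative integers; its sum is $|n|$. The posterior law $\mathscr P_n$ given these counts has density proportional to
$$L_n=\prod_BP(B)^{n_B}$$
with respect to $\mathscr P$, and is equivalent to $\mathscr P$. Its expectation is $E_n$. If $S\subset V$, the *$S$-counts* of $n$ are its sums over the cells of $\Pi_S$.

A point $s\in V$ has two *sides*, $s-$ and $s+$. Let $e_{s-}$ and $e_{s+}$ be the unit count vectors of the cells immediately to the left and right of $s$. For $t,s\in V$ put
$$a_{ts}(n)=E_{n+e_{s-}}F(t)-E_{n+e_{s+}}F(t).\tag{3.1}$$
This is the change in the Bayes estimate of $F(t)$ when one observation is moved across $s$. The next lemma is a version of the link between tailfreeness and counts due to Fabius (1964).

LEMMA 3.1. (a) *Let $S\subset V$ be free and let $n$ have $S$-counts $N$. Under $\mathscr P_n$, $F_S$ and $P^S$ are independent, and $F_S$ has the same law as under $\mathscr P_N$. In particular, for $t\in S$, $a_{ts}(n)$ equals $a_{ts}(N)$ if $s\in S$ and equals $0$ if $s\in V\setminus S$.*

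(b) *Let $T\subset V_0$ be finite. Suppose that for each finite $V\supset V_0$ there is an $n_0$ such that $a_{ts}(n)=0$ whenever $t\in T$, $s\in V\setminus T$ and $n\ge n_0$. Then $T$ is free.*

PROOF. For $T\subset V$, let $p=(P(A):A\in\Pi_T)$ and $\xi=(P(B\mid A):B\in\Pi_V)$, where $A$ is the cell of $\Pi_T$ containing $B$. In multi-index notation $L_n=p^N\xi^n$, where $N$ denotes the $T$-counts. Taking $T=S$ gives (a).

For (b), it suffices to show that $p$ and $\xi$ are independent for each $V$. Since $L_{n_0}$ is a product of positive functions of $p$ and of $\xi$, we may replace $\mathscr P$ by $\mathscr P_{n_0}$ and assume $n_0=0$. Then $E_nP(A)$ depends only on $N$ for $A\in\Pi_T$. By induction on $|l|$ and the identity
$$E_n[P(A)p^l]=\sum_{B\subset A}E_nP(B)\,E_{n+e_B}p^l,$$
so does $E_np^l=E[p^{N+l}\xi^n]/E[p^N\xi^n]$.

Sum the numerators and denominators, with multinomial coefficients, over all $n$ having $T$-counts $N$. This shows that the common value is $Ep^{N+l}/Ep^N$. Hence $E[p^lp^N(\xi^n-c_n)]=0$ for all $l$, where $c_n=E[p^N\xi^n]/Ep^N$. As $p^N>0$, we get $E(\xi^n\mid p)=c_n$ for every $n$. The variables are bounded, so they are independent. ∎

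LEMMA 3.2. *Let $S$ and $U$ be free.*

(a) *$S\cup U$ and $S\cap U$ are free.*

(b) *If $T\subset S$, and $a_{ts}(N)=0$ for all $t\in T$, $s\in S\setminus T$ and all count vectors $N\ge N_0$ for $S$, then $T$ is free.*

(c) *If $S\cap U=\emptyset$, a random variable that is both a function of $F_S$ and a function of $F_U$ is constant.*

PROOF. In (a) and (b), Lemma 3.1(a) verifies the hypothesis of Lemma 3.1(b).

In (c) we may take the variable $Y$ to be bounded. Let $V=S\cup U$. Moving an observation across a point of $V$ preserves either the $S$-counts or the $U$-counts, and hence preserves $E_nY$. So $E_nY$ depends only on $|n|$. Averaging over the counts of a sample of that size gives $E_nY=EY$. Thus $Y-EY$ is a function of $F_V$ orthogonal to every $L_n$, and it vanishes. ∎

LEMMA 3.3. *Let $S$ and $U$ be free and let $t,s\in S\setminus U$. Suppose that the cell of $\Pi_U$ containing $t$ has no other point of $S$ in its interior, and likewise for $s$. Let $J_{t\pm},J_{s\pm}$ be the cells of $\Pi_{S\cup U}$ adjacent to $t$ and $s$. If $n$ is a count vector for $S\cup U$ with $S$-counts $N$, then*
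$$a_{ts}(N)\Big[\frac1{E_nP(J_{t-})}+\frac1{E_nP(J_{t+})}\Big]=a_{st}(N)\Big[\frac1{E_nP(J_{s-})}+\frac1{E_nP(J_{s+})}\Big].\tag{3.2}$$
*Moreover, $a_{tt}(N)\ne0$ unless $F(t)$ is a function of $F_U$.*

PROOF. Put
$$Y_s=\frac{P(J_{s-})}{E_nP(J_{s-})}-\frac{P(J_{s+})}{E_nP(J_{s+})},$$
and define $Y_t$ similarly. For bounded $g$ we have $E_n[gY_s]=E_{n+e_{s-}}g-E_{n+e_{s+}}g$. This is zero if $g$ is a function of $F_U$, and it is $a_{ts}(N)$ if $g=F(t)$.

Let $1/h$ be the bracket on the left of (3.2). Then $P(J_{t-})-hY_t$ is a constant multiple of $P(J_{t-}\cup J_{t+})$, so $F(t)-hY_t$ is a bounded function of $F_U$. Therefore the left side of (3.2) equals $E_n[Y_tY_s]$, which is symmetric in $t$ and $s$. Finally, $a_{tt}(N)=0$ implies $Y_t=0$. ∎

**4. The structure of the process.** By Proposition 2.1, only the "only if" part of Theorem 2.1 remains. Assume its hypotheses. Then each point of $(0,1)$ is omitted by some tree whose levels are all free.

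We show first that the smallest free sets each carry only one real random variable. We then show that they interlace like the fibres of a folding. We often use the fact that if a product of two independent positive variables is constant, then both are constant.

Let $\Delta$ be the union of all free sets; it is dense. For $t\in\Delta$, let $M(t)$ be the smallest free set containing $t$, which exists by Lemma 3.2(a).

LEMMA 4.1. *If $s\in M(t)$, then $M(s)=M(t)$. Consequently, a tree with free levels that omits $t$ omits all of $M(t)$.*

PROOF. Let $S=M(t)$ and $T=\{u\in S:M(u)=S\}$. Take $u\in T$ and $s\in S\setminus T$. Then $M(s)\subset S$ and $u\notin M(s)$, so $a_{su}(N)=0$ for every count vector $N$ for $S$.

A tree with free levels that omits $s$ also omits $u$, because every free set containing $u$ contains $s$. Applying Lemma 3.3 to a fine level of such a tree gives $a_{us}(N)=0$. By Lemma 3.2(b), $T$ is free. Since $t\in T$, it follows that $T=S$. ∎

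If $F(t)$ is constant, then $M(t)=\{t\}$. Otherwise we call $M(t)$ a *block*. Blocks exist because $P$ is not nonrandom. Distinct blocks are disjoint, and $F$ is nonconstant at every point of a block.

Let $\tau$ and $\sigma$ be sides of two different points $t$ and $s$ of a block $S$. Say that they *match* if $P(B_\sigma)/P(B_\tau)$ is constant for every free $V\supset S$, where $B_\tau$ and $B_\sigma$ are the cells of $\Pi_V$ on these sides.

Suppose they match, and take $V=S\cup U$, where $U$ is a fine free set disjoint from $S$. Then $F(s)-cF(t)$ is a function of $F_U$ for some constant $c\neq 0$. By Lemma 3.2(c),
$$F(s)=cF(t)+d\tag{4.1}$$
for a constant $d$. Here $c>0$ if $\tau$ and $\sigma$ are both left sides or both right sides, and $c<0$ otherwise.

The next lemma is the main step. The dimension argument in its proof is the stabilizer idea familiar from Kneser's theorem for componentwise products of subspaces (see Mirandola and Zémor (2015)).

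LEMMA 4.2. *Let $t\ne s$ lie in a block $S$. Suppose that $a_{ts}(N)\ne0$ along a sequence of count vectors $N$ for $S$ whose smallest component tends to infinity. Then a side of $t$ matches a side of $s$. If in addition the $E_NP(A)$, $A\in\Pi_S$, stay bounded away from zero, then the other two sides also match.*

PROOF. Choose a tree $(U_j)$ with free levels that omits $S$, indexed so that each cell of $\Pi_{U_1}$ contains at most one point of $S$. For $\sigma\in\{t-,t+,s-,s+\}$, let $A_\sigma$ and $J^j_\sigma$ be the cells of $\Pi_S$ and $\Pi_{S\cup U_j}$ on that side. Put $\xi^j_\sigma=P(J^j_\sigma\mid A_\sigma)$.

*Step 1. A nonrandom linear relation.* By Lemma 3.1(a), $E_nP(J^j_\sigma)=E_NP(A_\sigma)\,E_n\xi^j_\sigma$. So (3.2) becomes
$$\sum_\sigma\frac{\gamma_\sigma(N)}{E_n\xi_\sigma^j}=0,\qquad \gamma_{t\pm}(N)=\frac{a_{ts}(N)}{E_NP(A_{t\pm})},\quad\gamma_{s\pm}(N)=\frac{-a_{st}(N)}{E_NP(A_{s\pm})}.\tag{4.2}$$
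This holds for every $j$ and every count vector $n$ for $S\cup U_j$ with $S$-counts $N$. Along a subsequence, $\gamma(N)/\|\gamma(N)\|$ converges to a unit vector $\gamma\in\mathbb R^4$, which does not depend on $j$.

Now choose $n$ at random: given $P$, draw $N_A$ independent observations from $P(\cdot\mid A)$ for each $A\in\Pi_S$. Because $S$ is free, $E_n\xi^j_\sigma$ is the conditional expectation of $\xi^j_\sigma$ given these counts. Its mean square error is at most that of the relative frequency, hence at most $1/(4N_{A_\sigma})$. Passing to the limit in (4.2) gives
$$\sum_\sigma\gamma_\sigma/\xi^j_\sigma=0\quad\text{a.s., for every }j.\tag{4.3}$$

*Step 2. The relation splits.* Let $v^j=(1/\xi^j_\sigma)_\sigma$, and let $W_j\subset\mathbb R^4$ be the linear span of its support. For $i<j$ we have the componentwise product
$$v^j=v^i\zeta^{ij},\qquad \zeta^{ij}_\sigma=1/P(J^j_\sigma\mid J^i_\sigma)\ge1.$$
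The two factors are independent because $S\cup U_i$ is free. Thus $zW_i\subset W_j$ for each $z$ in the support of $\zeta^{ij}$, and $\dim W_j$ is nondecreasing.

Fix $i$ so large that the dimension is constant from $i$ on. Then $zW_i=W_j$ for all such $z$. Hence $W_i$ is invariant under multiplication by $z/z'$, for any $j>i$ and any $z,z'$ in the support of $\zeta^{ij}$.

Call two sides $\sigma,\tau$ *equivalent* if $\zeta^{ij}_\sigma/\zeta^{ij}_\tau$ is constant for every $j>i$. The vectors $z/z'$ are constant on equivalence classes and separate different classes. So the algebra they generate contains the indicator of each class $K$. Multiplication by this indicator therefore preserves $W_i$, and also each $W_j=zW_i$. Since $\gamma$ is orthogonal to $W_j$ by (4.3), we obtain
$$\sum_{\sigma\in K}\gamma_\sigma/\xi^j_\sigma=0\quad\text{a.s., for every class }K\text{ and every }j\ge i.\tag{4.4}$$

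*Step 3. The two sides of one point are not equivalent.* Suppose $t-$ and $t+$ were equivalent. Then for every $j>i$, $R=P(J^i_{t-})/P(J^i_{t+})$ is a constant multiple of $P(J^j_{t-})/P(J^j_{t+})$. The latter is a function of $P^{U_j}$. So $R$ is independent of every $F_{U_j}$, hence of $P$, and is constant.

It follows that $F(t)$ is a function of $F_{U_i}$. By Lemma 3.2(c) it is constant, a contradiction. The same argument applies to $s$.

*Step 4. Matching.* Take a class $K$ on which $\gamma$ is not identically zero. By (4.4) and Step 3, $K=\{\tau,\sigma\}$, where $\tau$ is a side of $t$, $\sigma$ is a side of $s$, and $\gamma_\tau\gamma_\sigma\ne0$. So for all $j\ge i$,
$$P(J^j_\sigma)=\rho P(J^j_\tau),\qquad\rho=-\frac{\gamma_\sigma P(A_\sigma)}{\gamma_\tau P(A_\tau)}.$$
Thus $\rho$ is a function of $F_S$. For large $j$, subtraction gives $\rho=P(J^i_\sigma\setminus J^j_\sigma)/P(J^i_\tau\setminus J^j_\tau)$, which is a function of $F_{U_j}$. By Lemma 3.2(c), $\rho$ is constant.

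If $V\supset S$ is free and $j$ is large, then
$$\rho=\frac{P(B_\sigma)}{P(B_\tau)}\cdot\frac{P(J^j_\sigma\mid B_\sigma)}{P(J^j_\tau\mid B_\tau)}.$$
The two factors are independent, so both are constant. Thus $\tau$ and $\sigma$ match.

Under the additional assumption, $\gamma_{t-}(N)/\gamma_{t+}(N)$ and $\gamma_{s-}(N)/\gamma_{s+}(N)$ are bounded away from $0$ and $\infty$. Hence all four components of $\gamma$ are nonzero, and the same argument applies to the remaining two sides. ∎

LEMMA 4.3. *Let $S=\{s_1<\dots<s_k\}$ be a block with cells $A_1,\dots,A_{k+1}$, and let $Z_S=\sum_{i\text{ odd}}P(A_i)$. Sides of different points of $S$ match whenever they lie in cells of the same parity. There are positive constants $w_i=w_i(S)$, $1\le i\le k$, with sum one such that*
$$F(s_i)=\mathrm{const}+(-1)^{i-1}w_iZ_S\tag{4.5}$$
*and, with $w_0=w_{k+1}=0$,*
$$P(A_i)=\begin{cases}(w_{i-1}+w_i)Z_S,&i\text{ odd},\\(w_{i-1}+w_i)(1-Z_S),&i\text{ even}.\end{cases}\tag{4.6}$$

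PROOF. Let $T$ be the set of $s\in S$ for which $F(s)$ is an affine function of $F(s_1)$. By Lemma 4.2 and (4.1), $a_{ts}(N)=0$ for $t\in T$ and $s\in S\setminus T$ once all components of $N$ are large. So $T$ is free by Lemma 3.2(b), and $T=S$.

For $t\ne s$ in $S$ we thus have $F(s)=cF(t)+d$ with $c\ne0$. Hence $a_{st}(N)=c\,a_{tt}(N)$, which is nonzero for every $N$ by Lemmas 3.3 and 3.2(c). By (3.2), $a_{ts}(N)\ne0$ as well.

Along the counts of an infinite sample from $P$, all components of $N$ tend to infinity a.s. Also $E_NP(A)\to P(A)>0$ in mean square, hence a.s. along a subsequence. Applying Lemma 4.2 to one such realization shows that the sides of $t$ and $s$ match in pairs.

Take $V=S$ in the definition of matching. For each $i$, the masses $P(A_i)$ and $P(A_{i+1})$ are constant multiples of $P(A_1)$ and $P(A_2)$, in some order. The last two are not proportional, for otherwise all the $P(A_i)$ would be proportional, and hence constant. The two types therefore alternate. So the odd cells have masses $m_iZ_S$, the even cells have masses $m_i(1-Z_S)$, and matching sides lie in cells of equal parity.

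The sign rule in (4.1) now gives (4.5) with $w_i>0$. Comparing coefficients of $Z_S$ gives $m_i=w_{i-1}+w_i$, and summing over odd $i$ gives $\sum w_i=1$. ∎

LEMMA 4.4. *Let $S=\{s_1<s_2<\cdots\}$ and $U=\{u_1<u_2<\cdots\}$ be distinct blocks with $s_1<u_1$. They have the same size and the same constants $w_i$, and*
$$s_1<u_1<u_2<s_2<s_3<u_3<u_4<s_4<\cdots.\tag{4.7}$$
*If $I_i$ is the cell of $\Pi_{S\cup U}$ between $s_i$ and $u_i$, then $P(I_i)/P(I_1)=w_i/w_1$.*

PROOF. By Lemma 3.2(c), no $F(u)$ with $u\in U$ is a function of $F_S$.

We claim that $U$ meets either all or none of the $S$-cells of a given parity. Suppose it met $A_i$ and missed $A_j$, of the same parity. Match a side in $A_i$ with a side in $A_j$, and take $V=S\cup U$. Then an interval with one endpoint in $S$ and the other in $U$ has mass proportional to $P(A_j)$. This makes some $F(u)$ a function of $F_S$, a contradiction. The claim also holds with $S$ and $U$ interchanged.

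Since $s_1<u_1$, $U$ meets exactly the even $S$-cells, and $S$ meets all the odd $U$-cells. Next we show that $S$ misses the second $U$-cell. This is clear if $|S|=1$. Otherwise $u_1\in(s_1,s_2)$. If $u_1$ were the only point of $U$ there, the matching of $s_1+$ with $s_2-$ would make $P((s_1,u_1])/P((u_1,s_2])$ constant. Then $F(u_1)$ would be a function of $F_S$. So $u_2<s_2$. It follows that $S$ meets exactly the odd $U$-cells.

Consequently, in the ordered set $S\cup U$, each point has exactly one neighbour from the other block. This forces (4.7) and $|S|=|U|$.

The $I_i$ lie on matching sides of the $s_i$, so $P(I_i)=\rho_iP(I_1)$ for constants $\rho_i$. By (4.5),
$$P(I_i)=w_i(U)Z_U-w_i(S)Z_S+\mathrm{const}.$$
The variables $1,Z_S,Z_U$ are linearly independent by Lemma 3.2(c). Hence $w_i(S)=\rho_iw_1(S)$ and $w_i(U)=\rho_iw_1(U)$. Both sets of weights sum to one, so they agree. ∎

The last lemma is a form of Johnson's sufficientness postulate (Zabell (1982); compare Fabius (1973)). A proof is included for completeness.

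LEMMA 4.5. *Let $Q$ be a random probability on $[0,c]$ with a.s. strictly increasing distribution function $H$. Suppose that, for all $y$ in a dense set $Y\subset(0,c)$, $\{y\}$ is free for $Q$ and $H(y)$ is nonconstant. Then $Q$ is a Dirichlet process.*

PROOF. Let $V\subset Y$ be finite with at least two points, and let $n$ be a count vector for $V$. Put $G(y)=E_nH(y)$ and
$$\lambda_y(n)=\frac{\operatorname{Var}_nH(y)}{G(y)(1-G(y))}\in(0,1).$$
Let $y<y'$ in $V$. Under the posterior, $H(y)$ is independent of $(1-H(y'))/(1-H(y))$, and $H(y')$ is independent of $H(y)/H(y')$. Therefore
$$\operatorname{Cov}_n(H(y),H(y'))=\lambda_y(n)\,G(y)(1-G(y'))=\lambda_{y'}(n)\,G(y)(1-G(y')).$$
So the $\lambda_y(n)$ have a common value. Moving an observation across a point $v\in V$ leaves $\lambda_y(n)$ unchanged for $y\ne v$. The common value therefore depends only on $r=|n|$; call it $\lambda_r$. By Lemma 3.1(a),
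$$E_{n+e_B}H(y)=(1-\lambda_r)G(y)+\lambda_r1\{B\subset[0,y]\}.$$

Add one observation on each side of $y$, in the two possible orders. Equating the results gives $\lambda_{r+1}=\lambda_r(1-\lambda_{r+1})$. Thus $\lambda_r=1/(\theta+r+1)$, where $\theta=1/\lambda_0-1>0$ does not depend on $V$. By induction,
$$E_nQ(B)=\frac{\theta EQ(B)+n_B}{\theta+|n|}.$$
The mixed moments of the $Q(B)$ are products of such terms, and so are those of the Dirichlet law with parameter $\theta EQ$. Since $Y$ is dense, the lemma follows. ∎

PROOF OF THEOREM 2.1. Let $k$ and $w_1,\dots,w_k$ be the common size and weights of the blocks.

*The folding.* Only finitely many points of $\Delta$ lie outside the blocks. Indeed, $F$ is constant at such points. If two of them, $z<z'$, lay in one cell $A$ of a block, then $P(A)\,P((z,z']\mid A)$ would be a constant product of independent variables. This contradicts (4.6). Hence the union of the blocks is dense.

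Let $B_i$ be the set of $i$th points of blocks. By (4.7), $B_i$ lies to the left of $B_{i+1}$. Also $s_1\mapsto s_i$ is a bijection of $B_1$ onto $B_i$, increasing for odd $i$ and decreasing for even $i$. So there are $0=z_0<\dots<z_k=1$ with $B_i$ dense in $[z_{i-1},z_i]$, and the bijections extend to homeomorphisms $\psi_i$ as in Definition 2.1.

We have $z_1\notin B_1$, because either $z_1=1$, or $\psi_2(z_1)=z_1$ would belong to $B_2$ as well. Thus $B_1\subset(0,z_1)$, and every block is a fibre.

*Atoms.* Let $k\ge2$ and fix a block $S$. Let $U$ run through blocks with $u_1\downarrow s_1$. Then $I_1$ shrinks to the empty set, while $I_i$ shrinks to $\{s_i\}$ for even $i$. If instead $u_1\uparrow s_1$, then $I_2$ shrinks to the empty set, while $I_i$ shrinks to $\{s_i\}$ for odd $i$. By Lemma 4.4, $P(\{s_i\})=0$ for all $i$.

*The representation.* Let $\varphi$ equal $\psi_i^{-1}$ on $[z_{i-1},z_i]$, and put $Q=P\circ\varphi^{-1}$. For each block $S$, the set $\varphi^{-1}([0,s_1])$ is the union of the odd cells, up to a $P$-null set. Hence $Q([0,s_1])=Z_S$.

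By (4.6), the conditional probabilities of $Q$ on the two sides of $s_1$ are fixed mixtures of images of the $P(\cdot\mid A_i)$. They are therefore independent of $Z_S$. Lemma 4.5, with $Y=B_1$, shows that $Q$ is a Dirichlet process.

Again by (4.6), the two sides of (2.1) give the same mass to each cell of each block. Their distribution functions agree a.s. on a countable dense set, so (2.1) holds.

*Adaptedness.* Let $k\ge2$. Every free set is a union of blocks and of points at which $F$ is constant. By (2.1), $F$ is nonconstant at every point of $(0,1)$ other than the creases. At a crease,
$$F(z_i)=w_1+\dots+w_i+w_{i+1}Q(\{\varphi(z_i)\}),$$
which is constant only if $z_i$ is not an atom of $EP$. Points of blocks have already been shown not to be atoms. Hence every tree in $\mathscr T$ is adapted to $P$. ∎
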